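\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ov}{\overline}

\title{Solving Linear Programs by Bisecting the Central Path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Cohen, Lee and Song that a linear program
$\min_{Ax=b,x\ge 0}c^\top x$ in $n$ variables can be solved to relative accuracy $\delta$ in time
\[
\big(n^{\omega}+n^{2.5-\alpha/2}+n^{2+1/6}\big)\cdot n^{o(1)}\cdot\log(n/\delta).
\]
Here $\omega$ and $\alpha$ are the matrix multiplication exponent and its dual.
The algorithm is deterministic, and its analysis uses no potential function.
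The proof rests on two observations:
\begin{itemize}
\item In suitable coordinates, a step taken with an outdated scaling is exact, and refreshing
the scaling causes only a second order error.
\item A recursive bisection of the step absorbs these errors. The same recursion bounds the
rank of every matrix update in advance.
\end{itemize}
\end{abstract}

\section{Introduction}

A short step interior point method solves a linear program with $n$ variables in about $\sqrt n$
iterations \cite{Ren88}, each of which applies an $n\times n$ projection matrix to a vector.
The projection depends on a diagonal scaling that changes slowly. Karmarkar \cite{Kar84} observed
that it is enough to refresh the coordinates of the scaling that have drifted, and Vaidya
\cite{Vai89} combined this with fast matrix multiplication to get a total time of about $n^{2.5}$.
Cohen, Lee and Song \cite{CLS19} lowered the time to about
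$n^{\omega}+n^{2.5-\alpha/2}+n^{2+1/6}$.

Their proof has a randomly sparsified step, a soft-max potential that keeps the iterate near the
central path, and a second potential that pays for the matrix updates. Van den Brand removed the
randomness \cite{Bra20} and simplified the data structure \cite{Bra21}. The simplest proof we know
is the one in the tutorial of Lee and Vempala \cite{LV21}. Apart from linear algebra and the
choice of a starting point, it has four parts:
\begin{enumerate}
\item estimates for the soft-max potential and for its gradient at a perturbed point
(their Lemma 14);
\item a proof that a gradient step on this potential outweighs the errors due to linearization
and to the outdated scaling (Lemmas 15 and 16);
\item stability bounds for the primal vector, the dual vector and the centrality error (Lemma 18);
\item a routine that maintains slowly changing approximations of these three vectors (Lemma 19).
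\end{enumerate}

We replace these four parts by two identities (Lemmas \ref{lem:step} and \ref{lem:rescale}) and
one induction (Lemma \ref{lem:move}). To reach a target in $2^\ell$ steps, our method goes halfway
recursively, refreshes the scaling of the $4^{\ell-1}$ worst coordinates, and goes the rest of the
way recursively. Of the list above, only the counting argument behind the fourth part is still
used. The number of refreshed coordinates is part of the algorithm, so the running time can be
read off the recursion tree.

\subsection{Related Work}

Our coordinates are not new. Following targets for the vector $\sqrt{xs}$ is the approach of
Jansen, Roos, Terlaky and Vial \cite{JRTV96}, and with a fresh scaling our step is the search
direction of Darvay \cite{Dar03}. Permenter \cite[Lemma 3.3]{Per22} writes feasible pairs in the
form \eqref{eq:xs} below, with all $v_i$ equal. Jiang, Kyng and Z\"ocklein \cite{JKZ26} also use
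the sum and the difference of the scaled primal and dual vectors, and the reflection that
relates them.

The schedule of about $4^\ell$ refreshes every $2^\ell$ steps is taken from \cite{LV21}. The data
structure of Section \ref{sec:ds} is the lazy Woodbury update of \cite{CLS19}, with one stored
matrix-vector product as in \cite{Bra20}. The two lemmas of the appendix are variants of lemmas in
\cite{CLS19}, and we prove them in full. What we add is the recursion of Section \ref{sec:path},
which uses the refresh schedule to maintain centrality as well.

Faster algorithms are known. The term $n^{2+1/6}$ was reduced to $n^{2+1/18}$ in \cite{JSWZ21}.
The recent paper \cite{JKZ26} removes both additive terms by randomized coordinate mirror descent,
whose analysis and data structures take more than twenty pages. We do not recover these
improvements.

\section{Results and Techniques}

\begin{theorem}[Main result]\label{thm:main}
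Let $A\in\R^{d\times n}$ have rank $d$. Suppose that $\{x\ge 0:Ax=b\}$ is nonempty and that each
of its points satisfies $\|x\|_1\le R$. For every $0<\delta\le 1$, a deterministic algorithm finds
$x\ge 0$ with
\[
c^\top x\le \min_{Ax'=b,\,x'\ge 0}c^\top x'+\delta\|c\|_\infty R
\qquad\text{and}\qquad
\|Ax-b\|_1\le\delta\Big(R\sum_{i,j}|A_{i,j}|+\|b\|_1\Big)
\]
in time
\[
\big(n^{\omega+o(1)}+n^{2.5-\alpha/2+o(1)}+n^{2+1/6+o(1)}\big)\cdot\log(n/\delta).
\]
\end{theorem}

This is the main theorem of \cite{CLS19}, with worst case time in place of expected time, as in
\cite{Bra20}. As in \cite{CLS19}, time counts exact operations on real numbers, including square
roots. The exponent $\omega$ is that of multiplying two $n\times n$ matrices, and $\alpha$ is the
supremum of those $a$ for which an $n\times n$ by $n\times n^a$ product has exponent $2$.
No numerical estimate of either one enters the proof. With the recently announced bounds
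$\omega\le 9/4$ \cite{Ope26} and $\alpha\ge 1/2$ \cite{Uzn26}, the time is
$n^{9/4+o(1)}\log(n/\delta)$.

\subsection{Central Path Method}

Call a pair $(x,s)$ \emph{feasible} if $Ax=b$, $c-s\in\operatorname{im}A^\top$ and $x,s>0$.
For such a pair and any $x'\ge0$ with $Ax'=b$,
\begin{equation}\label{eq:gap}
c^\top x-c^\top x'=s^\top(x-x')\le s^\top x .
\end{equation}
A central path method makes the gap $s^\top x$ small by shrinking all the products $x_is_i$ while
keeping them nearly equal. Each step is computed from a scaling vector $w\approx\sqrt{x/s}$.
If $w$ is out of date, every step changes the products by a slightly wrong amount. The soft-max
potential in earlier proofs is there to stop these errors from accumulating.

We track a different quantity. For a \emph{state} $(x,s,w)$ with $w>0$, define
\begin{equation}\label{eq:uv}
v=\frac12\Big(\frac xw+ws\Big),\qquad u=\frac12\Big(\frac xw-ws\Big).
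\end{equation}
Then
\begin{equation}\label{eq:xs}
x=w(v+u),\qquad s=\frac{v-u}{w},\qquad xs=v^2-u^2 .
\end{equation}
The vector $v$ stands in for $\sqrt{xs}$, and $u_i$ measures how far $w_i$ is out of date.
For fixed $w$, both vectors are linear in $(x,s)$. So a step can move $v$ exactly where we want,
and it turns out that $u$ then moves by the same Euclidean distance. Refreshing $w_i$ sets $u_i$
to zero and disturbs $v_i$ by at most $u_i^2/v_i$.

Suppose that $v\approx\one$ and that steps have length $\epsilon$. The recursion has $O(\log n)$
levels, and each level lets $\|u\|_\infty$ grow by $\epsilon$. A refresh therefore disturbs $v_i$
by $O(\epsilon^2\log^2 n)$. Refreshing $4^{\ell-1}$ coordinates disturbs $v$ by $2^{\ell-1}$ times
this amount in $\ell_2$ norm, and the next $2^{\ell-1}$ steps share the correction. Over all
levels, a step gets longer by $O(\epsilon^2\log^3 n)$. This is less than $\epsilon$ when
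$\epsilon$ is a small multiple of $1/\log^3 n$.

\subsection{Projection Maintenance via a Fixed Schedule}

With $W=\operatorname{diag}(w)$, let
\[
M_w=A^\top(AW^2A^\top)^{-1}A,\qquad P_w=WM_wW .
\]
The matrix $P_w$ is the orthogonal projection onto $\operatorname{im}(WA^\top)$, and a step in
direction $h$ needs the vector $P_wh$. We cut the steps into blocks of length about $n^{a/2}$,
where $a=\min(\alpha,2/3)$. At the start of a block we bring $M_w$ up to date by a low rank
update. Inside a block, $w$ and $h$ change in at most $n^a$ coordinates, and we correct for those
directly. The only results we use without proof are the following two standard facts.

\begin{fact}[Woodbury identity \cite{Woo50}]\label{fact:wood}
If $B$, $C$ and $B+UCU^\top$ are invertible, then so is $K=C^{-1}+U^\top B^{-1}U$, and
$(B+UCU^\top)^{-1}=B^{-1}-B^{-1}UK^{-1}U^\top B^{-1}$.
\end{fact}

\begin{fact}[Fast matrix multiplication, see \cite{BH74,BCS97}]\label{fact:mm}
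Fix $\eta>0$ and $0\le a\le\alpha$. Two $q\times q$ matrices can be multiplied, and a nonsingular
one inverted, in $O(q^{\omega+\eta})$ operations. A $p\times\lceil p^a\rceil$ matrix can be
multiplied by a $\lceil p^a\rceil\times p$ matrix in $O(p^{2+\eta})$ operations by a bilinear
algorithm, which remains valid when the entries are square blocks.
\end{fact}

\section{Notations}

Products, quotients, square roots, absolute values and inequalities of vectors are taken
coordinate by coordinate, and $\one$ is the all ones vector. For $S\subseteq[n]=\{1,\dots,n\}$,
the matrix $M_S$ consists of the columns of $M$ indexed by $S$, and $M_{S,S}$ is the corresponding
principal submatrix. The letters $u$ and $v$ always denote the vectors \eqref{eq:uv} of the
current state. We assume $n\ge2$. A factor $n^{o(1)}$ in a running time stands for $O(n^\eta)$
with an arbitrarily small fixed $\eta>0$. The parameters are
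\begin{equation}\label{eq:par}
a=\min\Big(\alpha,\frac23\Big),\quad
L=\lfloor\log_4 n\rfloor,\quad
\epsilon=\frac1{8(L+1)^3},\quad
\kappa=2(L+1)^2\epsilon^2=\frac{\epsilon}{4(L+1)} .
\end{equation}
In particular $2^L\le\sqrt n<2^{L+1}$.

\section{Recursive Central Path Method}\label{sec:path}

\subsection{Proof Outline}

Algorithm \ref{alg:main} is the whole method. Its procedures share the state $(x,s,w)$, and we
call one pass through the while loop a \emph{phase}. We first work out what \textsc{Step} and
\textsc{Rescale} do to $u$ and $v$. We then show by induction that \textsc{Move} brings $v$ to its
target while $u$ stays small. Finally we add up the cost of a phase.

\begin{algorithm}[ht]
\caption{Recursive central path method}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{Step}{$h$}
  \State $x\gets x+2W(I-P_w)h$, \quad $s\gets s+2W^{-1}P_wh$
\EndProcedure
\Procedure{Rescale}{$S$}
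  \State $w_i\gets\sqrt{x_i/s_i}$ for all $i\in S$
\EndProcedure
\Procedure{Move}{$\ell,z$} \Comment{Brings $v$ to $z$ in $2^\ell$ steps}
  \If{$\ell=0$}
    \State \textsc{Step}$(z-v)$
  \Else
    \State \textsc{Move}$(\ell-1,(v+z)/2)$
    \State \textsc{Rescale}(the $4^{\ell-1}$ indices with the largest $|u_i|$)
           \Comment{Ties broken by index}\label{line:rescale}
    \State \textsc{Move}$(\ell-1,z)$
  \EndIf
\EndProcedure
\Procedure{Main}{$A,x,s,\gamma$} \Comment{$(x,s)$ is feasible and $xs=\one$}
  \State $w\gets\sqrt{x/s}$, \quad $\tau\gets1$
  \While{$n\tau^2>\gamma^2$}
    \State $\tau\gets(1-\epsilon/4)\tau$
    \State \textsc{Move}$(L,\tau\one)$
    \State \textsc{Rescale}$([n])$
  \EndWhile
  \State \Return $(x,s)$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Bounding the effect of each operation}

\begin{lemma}[Step]\label{lem:step}
\textsc{Step}$(h)$ preserves the conditions $Ax=b$ and $c-s\in\operatorname{im}A^\top$.
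It adds $h$ to $v$, and it adds to $u$ a vector of $\ell_2$ norm $\|h\|_2$.
\end{lemma}

\begin{proof}
The first claim holds because $AW(I-P_w)=0$ and $W^{-1}P_wh\in\operatorname{im}A^\top$.
By \eqref{eq:uv}, the change in $v$ is $(I-P_w)h+P_wh=h$ and the change in $u$ is
$(I-P_w)h-P_wh$. The two have the same norm, since $(I-P_w)h$ is orthogonal to $P_wh$.
\end{proof}

Call a state \emph{safe} if $\|u\|_\infty\le(L+1)\epsilon$ and $v_i\ge1/2$ for all $i$.

\begin{lemma}[Rescale]\label{lem:rescale}
In a safe state, $x,s>0$. Applied to a safe state, \textsc{Rescale}$(S)$ sets $u_i$ to $0$ and
lowers $v_i$ by an amount in $[0,\kappa]$ for each $i\in S$. It changes no other coordinate.
\end{lemma}

\begin{proof}
We have $|u_i|\le 1/8<v_i$, so $x,s>0$ by \eqref{eq:xs}. For $i\in S$, the new weight makes both
$x_i/w_i$ and $w_is_i$ equal to $\sqrt{x_is_i}$. Hence the new $u_i$ is $0$, and the new $v_i$ is
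$\sqrt{v_i^2-u_i^2}$ in terms of the old values. This lies between $v_i-u_i^2/v_i$ and $v_i$, and
$u_i^2/v_i\le2(L+1)^2\epsilon^2=\kappa$.
\end{proof}

\subsection{Recursive central path}

A call \textsc{Move}$(\ell,z)$ makes $2^\ell$ steps, with one \textsc{Rescale} between any two
consecutive steps. Its last operation is \textsc{Step}$(z-v)$, so it ends with $v=z$.

\begin{lemma}[Move]\label{lem:move}
Let $0\le\ell\le L$, and suppose that \textsc{Move}$(\ell,z)$ is called in a state with
\begin{enumerate}
\item[(a)] $\|u\|_\infty\le(L-\ell)\epsilon$,
\item[(b)] $\|z-v\|_2\le2^\ell(\epsilon-\ell\kappa)$,
\item[(c)] $v_i,z_i\ge1/2+\ell\kappa$ for all $i$.
\end{enumerate}
Then every \textsc{Step}$(h)$ made during the call has $\|h\|_2\le\epsilon$ and ends in a safe
state.
\end{lemma}

\begin{proof}
We use induction on $\ell$. If $\ell=0$, the only step has $\|h\|_2\le\epsilon$ by (b). After it,
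$v_i=z_i\ge1/2$ by (c), and $\|u\|_\infty\le L\epsilon+\epsilon$ by (a) and Lemma \ref{lem:step}.

For $\ell\ge1$, it suffices to check that both recursive calls satisfy (a), (b) and (c) with
$\ell-1$ in place of $\ell$. The midpoint $z'=(v+z)/2$ satisfies
\[
\|z'-v\|_2=\|z-z'\|_2\le2^{\ell-1}(\epsilon-\ell\kappa)
\qquad\text{and}\qquad z'_i\ge1/2+\ell\kappa .
\]
So the first call satisfies the three conditions, and by induction it ends in a safe state with
$v=z'$.

By Lemma \ref{lem:rescale}, Line \ref{line:rescale} then lowers $4^{\ell-1}$ coordinates of $v$ by
at most $\kappa$ each. This moves $v$ by at most $2^{\ell-1}\kappa$ in $\ell_2$ norm, so
afterwards
\[
\|z-v\|_2\le2^{\ell-1}\big(\epsilon-(\ell-1)\kappa\big)
\qquad\text{and}\qquad v_i\ge1/2+(\ell-1)\kappa .
\]
This gives (b) and (c) for the second call.

It remains to check (a). Let $e_i$ be the sum of the absolute changes made to $u_i$ by the
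$2^{\ell-1}$ steps of the first call. Each of these steps moves $u$ by at most $\epsilon$ in
$\ell_2$ norm, so $\|e\|_2\le2^{\ell-1}\epsilon$ by the triangle inequality. Hence at most
$4^{\ell-1}$ indices have $e_i>\epsilon$. Rescaling never increases $|u_i|$, so the first call
ends with $|u_i|\le(L-\ell)\epsilon+e_i$ for all $i$. Thus at most $4^{\ell-1}$ indices have
$|u_i|>(L-\ell+1)\epsilon$ at that moment, and Line \ref{line:rescale} sets $u_i=0$ for all of
them.
\end{proof}

\begin{lemma}[Phase]\label{lem:phase}
Whenever \textsc{Main} tests its loop condition, $(x,s)$ is feasible, $u=0$, and
$(1-\epsilon/2)\tau\le v_i\le\tau$ for all $i$.
\end{lemma}

\begin{proof}
At the first test, $u=0$, $v=\one$ and $\tau=1$. Suppose that the claim holds at the start of a
phase. Multiplying $x,s,b,c,\tau$ by a common positive number multiplies $u$, $v$ and all targets
and steps by that number, and has no effect on $w$. So we may assume that the phase starts with
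$\tau=1$.

The target is then $z=(1-\epsilon/4)\one$. We have $|z_i-v_i|\le\epsilon/4$, and therefore
$\|z-v\|_2\le\sqrt n\,\epsilon/4\le2^L\epsilon/2$. Since $u=0$, $L\kappa\le\epsilon/4$ and
$\epsilon\le1/8$, conditions (a), (b) and (c) hold for $\ell=L$. By Lemma \ref{lem:move},
\textsc{Move} ends in a safe state with $v=z$. By Lemmas \ref{lem:step} and \ref{lem:rescale}, the
pair $(x,s)$ is feasible, and \textsc{Rescale}$([n])$ leaves $u=0$ and
$1-\epsilon/4-\kappa\le v_i\le1-\epsilon/4$. The upper bound is the new $\tau$. The lower bound is
at least $1-\epsilon/2$, which exceeds $1-\epsilon/2$ times the new $\tau$.
\end{proof}

\subsection{Analysis of cost per phase}

We compute the vectors $P_wh$ with the data structure of Theorem \ref{thm:ds}.

\begin{lemma}\label{lem:cost}
A phase can be carried out in time $(n^\omega+n^{2.5-a/2}+n^{1.5+a})\cdot n^{o(1)}$.
\end{lemma}

\begin{proof}
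Let $m=\lfloor\log_4n^a\rfloor\le L$, and call each execution of \textsc{Move}$(m,\cdot)$ a
\emph{block}. At the first step of a block we store the current pair $(w,h)$, by
\textsc{Initialize} in the first block of the phase and by \textsc{Update} in the others. Every
step obtains $P_wh$ from \textsc{Query}$(w,h)$. The initialization costs $n^{\omega+o(1)}$.
Outside the data structure, each of the fewer than $2\sqrt n$ calls of \textsc{Move} spends
$O(n\log n)$ time.

{\bf Queries.} A block rescales at most $\sum_{\ell=1}^m2^{m-\ell}4^{\ell-1}\le4^m\le n^a$
coordinates. For any other coordinate $i$, the weight $w_i$ is constant during the block, and
repeated bisection moves $v_i$ in $2^m$ equal increments, so $h_i$ is constant as well. Thus every
query agrees with the stored pair outside a set of at most $n^a$ coordinates. The $2^L\le\sqrt n$
queries cost $O(n^{1.5+a})+n^{0.5+a\omega+o(1)}$ in total. Moreover $0.5+a\omega\le\omega$, because
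$a\le2/3$ and $\omega\ge2$.

{\bf Updates.} Two consecutive blocks are separated by Line \ref{line:rescale} of a single call,
of some level $\ell>m$. Between the first steps of the two blocks, $w$ changes in at most
$4^m+4^{\ell-1}\le4^\ell$ coordinates, and $n^a\le4^\ell\le n$. There are $2^{L-\ell}$ calls of
level $\ell$, so the updates belonging to this level cost
\[
2^{L-\ell}\cdot\sqrt{4^\ell/n}\cdot(n^\omega+n^{2.5-a/2})\cdot n^{o(1)}
\le(n^\omega+n^{2.5-a/2})\cdot n^{o(1)} .
\]
There are $O(\log n)$ levels, which proves the lemma.
\end{proof}

\subsection{Main result}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $R=0$, output $x=0$. Otherwise divide $b$ by $R$, divide $c$ by $\|c\|_\infty$ unless $c=0$,
and multiply the final answer by $R$. When $c=0$, the guarantee on the objective holds for every
$x$. So it suffices to achieve the conclusion of Lemma \ref{lem:init} for the normalized program.

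That lemma gives a program with $n+2$ variables and a feasible pair whose products all equal $1$.
Run \textsc{Main} on it with $\gamma=\delta/(10n)$, and with $n+2$ in the role of $n$. By Lemma
\ref{lem:phase} and \eqref{eq:xs}, it returns a feasible pair with gap
$\|v\|_2^2\le(n+2)\tau^2\le\gamma^2$. By Lemma \ref{lem:init}, the first $n$ primal coordinates
are the required solution.

The number of phases is $O(\epsilon^{-1}\log(n/\gamma))=O(\log^3n\cdot\log(n/\delta))$, and Lemma
\ref{lem:cost} bounds the cost of each. Since $a=\min(\alpha,2/3)$, we have
$n^{2.5-a/2}=\max(n^{2.5-\alpha/2},n^{2+1/6})$ and $n^{1.5+a}\le n^{2+1/6}$.
\end{proof}

\section{Projection Maintenance}\label{sec:ds}

This section supplies the data structure used in Lemma \ref{lem:cost}. All of its bounds hold in
the worst case.

\begin{theorem}[Projection maintenance]\label{thm:ds}
Let $A\in\R^{d\times n}$ have rank $d$. There is a deterministic data structure that stores a pair
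$(\ov w,\ov h)$ and supports the following operations for $w,h\in\R^n$ with $w>0$.
\begin{enumerate}
\item \textsc{Initialize}$(w,h)$ stores $(w,h)$ in time $n^{\omega+o(1)}$.
\item \textsc{Update}$(w,h)$ replaces the stored pair by $(w,h)$. If $w$ and $\ov w$ differ in at
most $r$ coordinates, where $n^a\le r\le n$, it takes time
$\sqrt{r/n}\cdot(n^\omega+n^{2.5-a/2})\cdot n^{o(1)}$.
\item \textsc{Query}$(w,h)$ returns $P_wh$ and keeps the stored pair. If $(w,h)$ agrees with
$(\ov w,\ov h)$ outside a set of at most $n^a$ coordinates, it takes time
$O(n^{1+a})+n^{a\omega+o(1)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $g=wh$ and $\ov g=\ov w\,\ov h$. Along with the stored pair, we keep the matrix
$M=M_{\ov w}$ and the vector $M\ov g$. Given $w$, let $S=\{i:w_i\ne\ov w_i\}$, and let $C$ be the
invertible diagonal matrix with entries $w_i^2-\ov w_i^2$ for $i\in S$. Apply Fact
\ref{fact:wood} with $B=A\ov W^2A^\top$ and $U=A_S$, so that $B+UCU^\top=AW^2A^\top$. Multiplying
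by $A^\top$ on the left and by $A$ on the right gives
\begin{equation}\label{eq:wood}
M_w=M-M_S\,(C^{-1}+M_{S,S})^{-1}(M_S)^\top .
\end{equation}

{\bf Initialization time.} Computing $M_w$ and $M_wg$ from the definition takes a constant number
of products and one inversion, all in dimension at most $n$.

{\bf Update time.} We evaluate \eqref{eq:wood} and then compute $M_wg$. The inversion costs
$r^\omega n^{o(1)}\le\sqrt{r/n}\cdot n^{\omega+o(1)}$. Neither of the two matrix products is
larger than $n\times r$ by $r\times n$, so Lemma \ref{lem:rect} covers both. The remaining work is
$O(n^2)$, and $n^2\le\sqrt{r/n}\cdot n^{2.5-a/2}$ because $r\ge n^a$.

{\bf Query time.} We have $P_wh=WM_wg$, and by \eqref{eq:wood},
\[
M_wg=M\ov g+M(g-\ov g)-M_S\,(C^{-1}+M_{S,S})^{-1}(M_S)^\top g .
\]
The first term is stored. The second takes $O(n^{1+a})$ time, since $g-\ov g$ has at most $n^a$
nonzero entries. Since $|S|\le n^a$, the third takes $n^{a\omega+o(1)}$ time for the inversion and
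$O(n^{1+a})$ time for three matrix-vector products.
\end{proof}

\appendix
\section{Appendix}

\begin{lemma}[Rectangular products]\label{lem:rect}
For $n^a\le r\le n$, the product of an $n\times r$ matrix and an $r\times n$ matrix can be
computed in time $\sqrt{r/n}\cdot(n^\omega+n^{2.5-a/2})\cdot n^{o(1)}$.
\end{lemma}

\begin{proof}
Put $p=(n/r)^{1/(1-a)}\in[1,n]$ and $q=n/p$, so that $n=pq$ and $r=p^aq$. Cut the two matrices
into $q\times q$ blocks, which form a $p\times p^a$ array and a $p^a\times p$ array. Rounding
these sizes up costs a constant factor. By Fact \ref{fact:mm}, the product takes time
$O(p^{2+\eta}q^{\omega+\eta})=O(n^\eta p^2q^\omega)$. Since $\sqrt{r/n}=p^{-(1-a)/2}$,
\[
p^2q^\omega=\sqrt{r/n}\cdot p^{2.5-a/2}q^\omega
\le\sqrt{r/n}\cdot n^{\max(2.5-a/2,\,\omega)} . \qedhere
\]
\end{proof}

The starting point below follows the construction of \cite{CLS19}, who credit \cite{YTM94}.
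We adjust it so that the initial pair lies exactly on the central path.

\begin{lemma}[Starting point]\label{lem:init}
In the setting of Theorem \ref{thm:main}, assume that $R=1$ and $\|c\|_\infty\le1$, and let $x^*$
be an optimal solution. Put $\gamma=\delta/(10n)$ and $\xi=\one/(\one+\gamma c)$, and consider the
program
\[
\min\ \gamma c^\top x+\sigma
\quad\text{subject to}\quad
Ax+\sigma(b-A\xi)=b,\quad \one^\top x+\rho=\one^\top\xi+1,\quad (x,\rho,\sigma)\ge0 .
\]
\begin{enumerate}
\item Its constraint matrix has full row rank. The primal vector $(\xi,1,1)$ and the slack vector
$(\one+\gamma c,1,1)$ form a feasible pair in which every product equals $1$.
\item If $(x,\rho,\sigma)$ belongs to a feasible pair with gap at most $\gamma^2$, then
\[
c^\top x\le c^\top x^*+\delta
\qquad\text{and}\qquad
\|Ax-b\|_1\le\delta\Big(\sum_{i,j}|A_{i,j}|+\|b\|_1\Big).
\]
\end{enumerate}
\end{lemma}

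\begin{proof}
Since $\gamma\le1/10$, we have $0<\xi_i\le2$ for all $i$.

{\bf Part 1.} The rows are independent because $A$ has full row rank and $\rho$ occurs only in the
last row. The vector $(\xi,1,1)$ satisfies both constraints. The cost vector $(\gamma c,0,1)$
minus the slack vector is $-(\one,1,0)$, which is the negative of the last row. The products equal
$1$ by the choice of $\xi$.

{\bf Part 2.} Since $\|x^*\|_1\le1$, the vector $(x^*,\one^\top\xi+1-\one^\top x^*,0)$ is
nonnegative, and it satisfies both constraints. So \eqref{eq:gap}, applied to the new program,
gives
\[
\gamma c^\top x+\sigma\le\gamma c^\top x^*+\gamma^2 .
\]
As $\sigma\ge0$, this shows $c^\top x\le c^\top x^*+\gamma\le c^\top x^*+\delta$. The last
constraint implies $\|x\|_1\le2n+1$, so the same inequality gives
\[
\sigma\le\gamma\big(\|x\|_1+\|x^*\|_1+\gamma\big)\le\gamma(2n+3)\le\delta/2 .
\]
Therefore $\|Ax-b\|_1=\sigma\|A\xi-b\|_1\le\frac\delta2\big(2\sum_{i,j}|A_{i,j}|+\|b\|_1\big)$.
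\end{proof}

\end{document}
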